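# On the Fundamental Lemmas of Stochastic Approximation with Operator-Valued Multipliers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines which linear spaces of matrices can replace the real multipliers in a basic convergence lemma of stochastic approximation, and studies the same question for operators. We fix a sequence with $a_n\ge0$, $a_n\to0$ and $\sum a_n=\infty$. For $T>0$ put
$$a(n,T)=\max\Big\{k\ge n\ \Big|\ \sum_{i=n}^ka_i\le T\Big\},$$
with $a(n,T)=n$ if $a_n>T$. We call the set of indices $[n,a(n,T)]$ a *window*. Extending lemmas of Derman and Sacks [3] and Venter [14], Watanabe [17, Lemma 3] obtained the following result.

**Lemma A.** *Let $\{v_n\},\{w_n\}$ be real sequences such that, for each $T>0$,*
$$\max_{n\le k\le a(n,T)}\Big|\sum_{i=n}^kv_i\Big|\to0,\qquad \max_{n\le k\le a(n,T)}\Big|\sum_{i=n}^kw_i\prod_{j=i+1}^k(1+v_j)\Big|\to0 .$$
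*If $\alpha>0$ and $0\le x_{n+1}\le\max\{\alpha,(1-a_n+v_n)x_n+w_n\}$ for all large $n$, then $\limsup x_n\le\alpha$.*

In particular, every solution of $x_{n+1}=(1-a_n+v_n)x_n+w_n$ tends to zero. The hypothesis on $\{v_n\}$ is the Kushner–Clark condition [10], which concerns signed sums only. A companion result [17, Lemma 1] also requires the window sums of $v_i^2$ to tend to zero. Neither lemma bounds the window sums of $|v_i|$.

The standard pathwise theorems for the vector recursion $x_{n+1}=x_n-a_n(A_nx_n-b_n)$ do use such a bound. Walk and Zsidó [15] assume that averages of $\|A_n\|$ are bounded. Kouritzin [7] and Kouritzin and Sadeghi [8] take $A_n$ positive semidefinite, which makes the bound automatic.

Some restriction is needed for matrices. If $V=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $U=V^{\mathsf T}$, the multipliers $sV,sU,-sV,-sU$ sum to zero, but
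$$(I-sU)(I-sV)(I+sU)(I+sV)=I+s^2\operatorname{diag}(-1,1)+O(s^3).$$
We therefore ask for which linear spaces $\mathcal V$ of multipliers the signed condition suffices. To cover both of Watanabe's hypotheses, we require the window sums of $\|V_i\|^p$ to tend to zero, where $1<p\le\infty$ and $p=\infty$ means no requirement. In finite dimension the answer changes at exactly two exponents.

- For $1<p\le2$, all iterated commutators of $\mathcal V$ must be skew-symmetric for some inner product.
- For $2<p\le3$, the space must be commutative, with an explicit block form whose eigenvalues satisfy $|\operatorname{Im}\mu|\le|\operatorname{Re}\mu|$.
- For $3<p\le\infty$, which includes the hypotheses of Lemma A, this inequality must be strict for $\mu\ne0$.

Section 2 states the necessary and sufficient conditions, for an arbitrary linear drift. The one for $p\le2$ holds in every Banach space. Section 4 treats Robbins–Monro (RM) processes in Hilbert space with the nonlinear regression functions of [17] and affine noise. There the characterization is complete for $p\le3$. For $p>3$ it is complete in finite dimension and for normal operators.

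Several ideas come from differential equations and control theory. Doss [4] and Sussmann [13] showed that an equation driven by one signal, or through commuting fields, depends continuously on the signal in the uniform norm. Kurzweil and Jarník [9] showed that rapid oscillations generate iterated Lie brackets. Agrachev and Liberzon [1] related the stability of switched systems to compactness conditions on a Lie algebra. The construction of a norm from a bounded semigroup is that of Rota and Strang [11]. We know of no earlier form of the characterizations below.

## 2. Fundamental lemma and main theorems

Let $E\neq\{0\}$ be a real Banach space and $\mathcal V$ a real linear space of bounded operators on $E$. Spectra refer to the complexification. For $V_n\in\mathcal V$ and $w_n\in E$ put
$$V(i,k)=(I+V_k)\cdots(I+V_i),\qquad W(n,k)=\sum_{i=n}^kV(i+1,k)w_i,$$
with $V(k+1,k)=I$ and $W(n,n-1)=0$. Let $1<p\le\infty$. The noise $\{V_n,w_n\}$ is *$p$-admissible* if, for each $T>0$,
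$$\lim_{n\to\infty}\max_{n\le k\le a(n,T)}\Big\|\sum_{i=n}^kV_i\Big\|=0,\tag{2.1}$$
$$\lim_{n\to\infty}\sum_{i=n}^{a(n,T)}\|V_i\|^p=0\qquad(\text{omitted if }p=\infty),\tag{2.2}$$
$$\lim_{n\to\infty}\max_{n\le k\le a(n,T)}\|W(n,k)\|=0.\tag{2.3}$$
We write $|\cdot|$ for a norm equivalent to $\|\cdot\|$ and for its operator norm. Our convergence statements rest on the following vector counterpart of Lemma A.

**Lemma 1.** *Let $\alpha,\delta>0$, $0<\rho<1$ and $\beta_n\ge0$. Suppose that $V_n\to0$, that (2.3) holds, and that for each $T>0$*
$$\limsup_{n\to\infty}\max_{n\le i\le k\le a(n,T)}|V(i,k)|\le1,\qquad\lim_{n\to\infty}\sum_{i=n}^{a(n,T)}a_i\beta_i=0.\tag{2.4}$$
*If $x_n,h_n\in E$ satisfy $x_{n+1}=(I+V_n)x_n-a_nh_n+w_n$ and*
$$|x_n-\delta h_n|\le\rho\max\{\alpha,|x_n|\}+\beta_n(1+|x_n|),\tag{2.5}$$
*then $\limsup|x_n|\le\alpha$.*

Let $A$ be a bounded operator. We call $(A,\mathcal V)$ *$p$-stable* if every solution of
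$$x_{n+1}=(I-a_nA+V_n)x_n+w_n\tag{2.6}$$
tends to zero for every $p$-admissible noise.

Let $\mathcal D$ be the linear span of the commutators $[U_1,[U_2,\dots[U_{k-1},U_k]\dots]]$ with $k\ge2$ and $U_j\in\mathcal V$. By the Jacobi identity, $\mathcal G=\mathcal V+\mathcal D$ is a Lie algebra and $[\mathcal G,\mathcal G]=\mathcal D$. We consider three conditions on a norm $|\cdot|$.

**N0.** There is $\lambda>0$ such that $|e^{-tA}|\le e^{-\lambda t}$ for all $t\ge0$.

**N1.** $|e^C|\le1$ for all $C\in\mathcal D$.

**N2.** $|e^{-V^2}|\le1$ for all $V\in\mathcal V$.

**Theorem 1.** (i) *Let $1<p\le2$. Then $(A,\mathcal V)$ is $p$-stable if and only if some equivalent norm satisfies* N0 *and* N1.

(ii) *Let $2<p\le3$ and $\dim E<\infty$. Then $(A,\mathcal V)$ is $p$-stable if and only if some norm satisfies* N0, N1 *and* N2.

(iii) *Let $3<p\le\infty$ and $\dim E<\infty$. Then $(A,\mathcal V)$ is $p$-stable if and only if some norm satisfies* N0, N1 *and* N2, *and no element of $\mathcal V$ has the eigenvalue $1+\mathrm i$.*

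For $A=I$, the drift in Lemma A, the spaces can be described explicitly. When $\dim E<\infty$, call $\mathcal V$ *sectorial* if there is a decomposition $E=E_0\oplus\dots\oplus E_m$ into $\mathcal V$-invariant subspaces with the following properties ($E_0=\{0\}$ and $m=0$ are allowed).

(a) On $E_0$ we have $UV=0$ for all $U,V\in\mathcal V$.

(b) On $E_j$, $j\ge1$, we have $V=\ell_j(V)B_j$ for all $V\in\mathcal V$, where $\ell_j$ is a nonzero real linear functional and $B_j$ is a fixed operator.

(c) Every eigenvalue of $B_j$ has the form $1+\mathrm i\theta$ with $-1\le\theta\le1$, and those with $|\theta|=1$ are semisimple.

Call $\mathcal V$ *strictly sectorial* if moreover $|\theta|<1$ throughout.

**Theorem 2.** *Let $\dim E<\infty$. Then $(I,\mathcal V)$ is $p$-stable if and only if*

(i) *for $1<p\le2$: some inner product makes every element of $\mathcal D$ skew-symmetric;*

(ii) *for $2<p\le3$: $\mathcal V$ is sectorial;*

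(iii) *for $3<p\le\infty$: $\mathcal V$ is strictly sectorial.*

**Remark 1.** The three classes are distinct. Regard $E=\mathbb C$ as a real space and let $\mathcal V=\mathbb Re^{\mathrm i\varphi}$, $0\le\varphi\le\pi/2$. For $p\le2$ the pair $(I,\mathcal V)$ is always $p$-stable. For $2<p\le3$ the condition is $\varphi\le\pi/4$, and for $p>3$ it is $\varphi<\pi/4$.

Noncommutative spaces do occur. Let $\mathcal V$ consist of all skew-symmetric $d\times d$ matrices, $d\ge3$. Then N1 holds only for multiples of the Euclidean norm. So $(A,\mathcal V)$ is $p$-stable exactly when $p\le2$ and $A+A^{\mathsf T}$ is positive definite.

**Remark 2.** A space of symmetric matrices is $p$-stable with some $A$ if and only if it is commutative. Indeed, let $C=[U,V]$. Under N1 the symmetric matrix $[U,C]$ has imaginary spectrum, so it vanishes. Then $\operatorname{tr}C^2=\operatorname{tr}(V[C,U])=0$, and the skew-symmetric matrix $C$ is zero. Conversely, a simultaneously diagonal space is strictly sectorial.

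**Remark 3.** The classical boundedness assumption is sharp. If the window sums of $\|V_i\|$ are bounded for each $T$, summation by parts and (2.1) give $V(i,k)\to I$ uniformly on windows. Lemma 1 then applies to every $\mathcal V$ under N0 alone. On the other hand, let $L_n\to\infty$ arbitrarily slowly. Our theorems remain true if admissibility also requires, for each $T$, that $\sum_{i=n}^{a(n,T)}\|V_i\|\le L_n$ for all large $n$. This is shown after Lemma 3.3.

**Remark 4.** For a $p$-stable pair and multipliers satisfying (2.1) and (2.2), condition (2.3) is also necessary for $x_n\to0$. This follows from Lemma 3.3(i) and the identity
$$W(n,k)=x_{k+1}-V(n,k)x_n+\sum_{i=n}^ka_iV(i+1,k)Ax_i .$$
For additive noise, compare [16].

## 3. Proof of Lemma 1 and the theorems

**Proof of Lemma 1.** Put $b_n=a_n/\delta$, $m_n=\max\{\alpha,|x_n|\}$ and $z_n=x_n-\delta h_n+V_nx_n$. Then
$$x_{n+1}=(1-b_n)(I+V_n)x_n+b_nz_n+w_n,\qquad |z_n|\le(\rho+\gamma_n)m_n,$$
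where $\gamma_n=(1+\alpha^{-1})\beta_n+|V_n|$. The window sums of $b_i\gamma_i$ tend to zero.

Take $n$ so large that $b_i<1$ for $i\ge n$. Put
$$n'=a(n,\delta)+1,\qquad \bar m_n=\max_{n\le k\le n'}m_k,\qquad \pi(i,k)=\prod_{j=i}^k(1-b_j).$$
Iterating the recursion satisfied by $x_k-W(n,k-1)$ gives, for $n\le k<n'$,
$$x_{k+1}-W(n,k)=\pi(n,k)V(n,k)x_n+\sum_{i=n}^kb_i\pi(i+1,k)V(i+1,k)\{z_i-(I+V_i)W(n,i-1)\}.$$
The weights $b_i\pi(i+1,k)$ sum to $1-\pi(n,k)$. Since $\bar m_n\ge\alpha$, (2.3) and (2.4) yield numbers $\varepsilon_n\to0$, $\varepsilon_n\geq 0$, such that
$$|x_{k+1}|\le\pi(n,k)m_n+(1-\pi(n,k))\rho\,\bar m_n+\varepsilon_n\bar m_n\qquad(n\le k<n').\tag{3.1}$$
Hence $\bar m_n\le\max\{m_n,\rho\bar m_n\}+\varepsilon_n\bar m_n$. Once $\varepsilon_n<1-\rho$, this forces
$$\bar m_n\le m_n/(1-\varepsilon_n).\tag{3.2}$$

Now $\pi(n,n'-1)\to e^{-1}$. By (3.1) and (3.2) there is $\sigma<1$ such that $m_{n'}\le\max\{\alpha,\sigma m_n\}$ for all large $n$. Define $n_{r+1}=n_r'$, starting from a large $n_0$. Then $m_{n_r}=\alpha$ for all large $r$, and (3.2) gives the conclusion. ∎

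We next study finite products. A *word* is a finite sequence $u=(V_1,\dots,V_m)$ in $\mathcal V$. With $S_j=V_1+\dots+V_j$ and $S_0=0$, its *product* and *size* are
$$\Pi(u)=(I+V_m)\cdots(I+V_1),\qquad s(u)=\max_j\|S_j\|+\Big(\sum_j\|V_j\|^p\Big)^{1/p}.$$
The last term is omitted if $p=\infty$. Size is subadditive under concatenation, and a consecutive subword has size at most $2s(u)$. For $p$-admissible noise, the first condition in (2.4) follows from
$$\limsup_{s(u)\to0}|\Pi(u)|\le1.\tag{3.3}$$

**Lemma 3.1.** *Property (3.3) holds in each of the following cases:*

(i) *$p\le2$ and* N1 *holds;*

(ii) *$p\le3$, $\mathcal V$ is commutative and* N2 *holds;*

(iii) *$\dim E<\infty$, $\mathcal V$ is strictly sectorial and* N2 *holds.*

*Proof.* We take $s(u)$ small and use the factorization
$$\Pi(u)=e^{S_m}G_m\cdots G_1,\qquad G_j=e^{-S_j}(I+V_j)e^{S_{j-1}}.\tag{3.4}$$

(i) For $S,V\in\mathcal V$ put $U=S+tV$ and $g(t)=e^{-U}e^{tV}e^S$. Then $g(0)=I$ and $g'(t)=C(t)g(t)$, where
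$$C(t)=\int_0^1\big(e^{-U}Ve^{U}-e^{-rU}Ve^{rU}\big)\,dr.$$
The expansion $e^{-rU}Ve^{rU}=V-r[U,V]+\frac{r^2}{2}[U,[U,V]]-\cdots$ shows that $C(t)$ lies in the closure of $\mathcal D$. Since $g(t+h)=e^{hC(t)}g(t)+o(h)$, N1 implies that $|g(t)|$ is nonincreasing. Thus $|e^{-S_j}e^{V_j}e^{S_{j-1}}|\le1$. It follows that $|G_j|\le1+O(\|V_j\|^2)$, which gives (3.3).

(ii) Here $G_j=e^{-V_j}(I+V_j)=e^{-V_j^2/2}+O(\|V_j\|^3)$. So $|G_j|\le1+O(\|V_j\|^3)$, which gives (3.3).

(iii) The space $\mathcal V$ is commutative. By N2 it suffices to show
$$\prod_jG_j-\prod_je^{-V_j^2/2}=O(s(u)).\tag{3.5}$$
On $E_0$ both products equal $I$. On $E_k$, $k\ge1$, put $\tau=\sum_j\ell_k(V_j)^2$. The logarithmic series gives $\prod_jG_j=\exp(-\tau B_k^2/2+R)$, where $R$ commutes with $B_k$ and $\|R\|\le c\,s(u)\tau$ for a constant $c$. The eigenvalues of $B_k^2$ have positive real parts, so $\|e^{-\tau B_k^2/2}\|\le c'e^{-\nu\tau}$ for some $c',\nu>0$. On $E_k$ the difference in (3.5) therefore has norm at most
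$$c'e^{-\nu\tau}\big(e^{c\,s(u)\tau}-1\big),$$
which is $O(s(u))$ uniformly in $\tau\ge0$. ∎

Let $\mathcal S$ be the set of all norm limits of sequences $\Pi(u_j)$ with $s(u_j)\to0$. It contains $I$.

**Lemma 3.2.** *We have $e^C\in\mathcal S$ for all $C\in\mathcal D$. If $p>2$, then also $e^{-V^2}\in\mathcal S$ for all $V\in\mathcal V$.*

*Proof.* Let $\Gamma_\varepsilon$ be the set of products $e^{U_m}\cdots e^{U_1}$, where the $U_j\in\mathcal V$ sum to zero and all their partial sums have norm less than $\varepsilon$. This is a semigroup, so $\Gamma=\bigcap_{\varepsilon>0}\overline{\Gamma_\varepsilon}$ is a closed semigroup.

Replace each $U_j$ by $N$ copies of $U_j/N$. The partial sums of the resulting word still have norm less than $\varepsilon$. As $N\to\infty$, its product tends to $e^{U_m}\cdots e^{U_1}$, and the second term of its size tends to zero because $p>1$. Hence $\Gamma\subset\mathcal S$.

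Let $\mathcal L=\{C\mid e^{tC}\in\Gamma\text{ for all real }t\}$. By the Lie product formula, $\mathcal L$ is a linear space. Let $X\in\mathcal V$ and $Y\in\mathcal V\cup\mathcal L$, and use the formula
$$e^{[X,Y]}=\lim_{N\to\infty}\big(e^{X/N}e^{Y/N}e^{-X/N}e^{-Y/N}\big)^{N^2}.$$
For each $\varepsilon$, the operator in parentheses belongs to $\overline{\Gamma_\varepsilon}$ when $N$ is large. This is immediate if $Y\in\mathcal V$. If $Y\in\mathcal L$, it follows from $e^{X/N}\Gamma_{\varepsilon/2}\,e^{-X/N}\subset\Gamma_\varepsilon$. Replacing $X$ by $tX$, we get $[X,Y]\in\mathcal L$. Induction gives $\mathcal D\subset\mathcal L$.

For $p>2$, repeat $(V/N,-V/N)$ a total of $N^2$ times. The size tends to zero, and the product is $(I-V^2/N^2)^{N^2}\to e^{-V^2}$. ∎

**Lemma 3.3.** *Suppose that $(A,\mathcal V)$ is $p$-stable.*

(i) *There are $\varepsilon>0$ and $K\ge1$ such that $\|\Pi(u)\|\le K$ whenever $s(u)\le\varepsilon$.*

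(ii) *Some equivalent norm satisfies* N0 *and $|g|\le1$ for all $g\in\mathcal S$.*

*Proof.* In both parts we argue by contradiction, starting from $x_1=0$ and constructing a noise in stages $j=1,2,\dots$. The noise vanishes outside a sequence of finite blocks of indices. We place the blocks so that the sum of the $a_i$ between consecutive blocks tends to infinity. For each $T$, every sufficiently late window then meets at most one block. So (2.1) and (2.2) hold if the words carried by the blocks have sizes tending to zero.

(i) Suppose the assertion fails. Choose words $u_j$ with
$$s(u_j)\le1/j,\qquad\|\Pi(u_j)\|>j\exp\{2(j+1)\|A\|\}.$$
At stage $j$ take a large index $m$, and then $m'$ with $j\le\sum_{m<i<m'}a_i\le j+1$. Put $V_i=0$ for $m\le i<m'$, and place $u_j$ on the indices $m',\dots,m''$.

The ordered product of the operators $I-a_iA+V_i$ over $m<i\le m''$ has the form $Q=Q'R$, with $R=\prod_{m<i<m'}(I-a_iA)$. For large $m$ we have $\|R^{-1}\|\le\exp\{2(j+1)\|A\|\}$, and $Q'\to\Pi(u_j)$ as $m\to\infty$. We may therefore fix $m$ so that $\|Q\|>j$.

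Choose $y$ with $\|y\|\le1/j$ and $\|Qy\|\ge1$. Let $w_m=\pm y$ be the only nonzero $w_i$ of this stage. For one of the signs, $\|x_{m''+1}\|\ge1$. The blocks of this stage are $\{m\}$ and $[m',m'']$. On a late window containing $m$ all $V_i$ vanish, so $\|W(n,k)\|\le1/j$ there. The noise is thus $p$-admissible, although $x_n\not\to0$.

(ii) We claim that, for some $\lambda>0$ and $K'<\infty$,
$$\|e^{-t_rA}g_r\cdots e^{-t_1A}g_1\|\le K'e^{-\lambda(t_1+\dots+t_r)}\qquad(r\ge1,\ t_k\ge0,\ g_k\in\mathcal S).\tag{3.6}$$
Suppose not, and put $A_j=A-j^{-1}I$. By the definition of $\mathcal S$, for each $j$ there are times $t_k\ge 0$ and words $u_k$ such that $\sum_ks(u_k)\le1/j$ and
$$P=e^{-t_rA_j}\Pi(u_r)\cdots e^{-t_1A_j}\Pi(u_1)$$
has norm greater than $j$.

Starting at index $m+1$, place $u_1$, then a shortest run of zeros on which the sum of the $a_i$ is at least $t_1$, then $u_2$, and so on. Let $m'$ be the last index used. As $m\to\infty$, the ordered product of the $I-a_iA_j+V_i$ over $m<i\le m'$ tends to $P$. For large $m$ there is therefore a solution of
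$$y_{i+1}=(I-a_iA_j+V_i)y_i\qquad(m<i\le m')$$
with $\max_{m<i\le m'+1}\|y_i\|=1$ and $\|y_{m+1}\|\le1/j$.

On the block $[m,m']$ put $V_m=0$, $w_m=\pm y_{m+1}$, and $w_i=\pm a_iy_i/j$ for $i>m$, using one common sign. These inputs add $\pm y_i$ to the solution $x_i$ of (2.6) for $m<i\le m'+1$. For one of the signs, $\|x_i\|\ge1$ at some such index. By (i), on a late window meeting this block we have $\|W(n,k)\|\le K(1+T)/j$. The noise is again $p$-admissible, and this contradiction proves (3.6).

The required norm is
$$|x|=\sup e^{\lambda(t_1+\dots+t_r)}\|e^{-t_rA}g_r\cdots e^{-t_1A}g_1x\|,$$
where the supremum runs over all products in (3.6). ∎

In both constructions the words are chosen before their positions, and the positions may be arbitrarily late. We can therefore also impose the bound $L_n$ of Remark 3.

For $3<p\le\infty$ put
$$q=3+\frac3{p-3}\qquad(q=3\text{ if }p=\infty).$$

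**Lemma 3.4.** *If $p>3$ and $(A,\mathcal V)$ is $p$-stable, there is $c>0$ such that*
$$\operatorname{Re}(\mu^2)\ge c|\mu|^q\qquad\text{whenever }V\in\mathcal V,\ \|V\|\le1,\ \mu\in\operatorname{spec}V.\tag{3.7}$$

*Proof.* Lemmas 3.2 and 3.3(i) give $\|e^{-tV^2}\|\le K$ for $t\ge0$, so $\operatorname{Re}(\mu^2)\ge0$. Suppose (3.7) fails. For every $\eta>0$ there are then $V\in\mathcal V$ with $\|V\|\le1$ and $\mu\in\operatorname{spec}V\setminus\{0\}$ such that
$$0\le\operatorname{Re}(\mu^2)\le\eta|\mu|^q\le\eta|\mu|^2.$$
As $\eta\to0$, the argument of $\mu$ approaches the odd multiples of $\pi/4$, so $|\operatorname{Re}(\mu^3)|/|\mu|^3\to1/\sqrt2$. Changing the sign of $V$ if necessary, we may assume $\operatorname{Re}(\mu^3)\ge\frac23|\mu|^3$.

Put $h=12\eta|\mu|^{q-3}$ and $N=\lceil K(h|\mu|)^{-3}\rceil$. Let $u$ consist of $N$ repetitions of $(2hV,-hV,-hV)$. Then $\Pi(u)=(I-3h^2V^2+2h^3V^3)^N$, and
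$$\operatorname{Re}(1-3h^2\mu^2+2h^3\mu^3)\ge1+\big(\tfrac43-\tfrac14\big)h^3|\mu|^3\ge1+h^3|\mu|^3 .$$
By the spectral mapping theorem, $\|\Pi(u)\|\ge(1+h^3|\mu|^3)^N\ge1+K$.

The partial sums of $u$ have norm at most $2h\le24\eta$. For finite $p$ and small $\eta$, we also have
$$Nh^p\le2Kh^{p-3}|\mu|^{-3}=2K(12\eta)^{p-3}.$$
Thus $s(u)\to0$ as $\eta\to0$, contrary to Lemma 3.3(i). ∎

**Lemma 3.5.** *Let $\dim E<\infty$. If a norm satisfies* N1, *then some inner product makes every element of $\mathcal D$ skew-symmetric. If the norm also satisfies* N2, *then $\mathcal V$ is sectorial.*

*Proof.* Applying N1 to $\pm C$ shows that each $e^C$ is an isometry. The isometry group is compact, so it preserves an inner product. This proves the first assertion.

The form $\operatorname{tr}(XY)$ is therefore negative definite on $\mathcal D$. Hence $\mathcal G=\mathcal Z\oplus\mathcal D$, where $\mathcal Z$ is the orthogonal complement of $\mathcal D$ in $\mathcal G$ for this form. If $Z\in\mathcal Z$, $X\in\mathcal G$ and $C=[Z,X]$, then $\operatorname{tr}C^2=\operatorname{tr}(Z[X,C])=0$, so $C=0$. Thus $\mathcal Z$ commutes with $\mathcal G$. Write $V=Z_V+C_V$ for the corresponding decomposition of $V\in\mathcal V$.

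The joint generalized eigenspaces of $\mathcal Z$ in the complexification of $E$ are $\mathcal G$-invariant. The operator $C_V$ commutes with $Z_V$ and has imaginary spectrum. So on each of these spaces all eigenvalues of $V$ have the same real part, and that real part is linear in $V$. Conjugate spaces give the same functional. Collecting the spaces with equal functionals, we obtain a real invariant decomposition $E=E_0\oplus\dots\oplus E_m$, with functionals $\ell_0=0$ and $\ell_1,\dots,\ell_m\ne0$.

Now assume N2, and restrict all operators and traces to one $E_j$. We use the fact that a nilpotent $X$ is zero if $e^{-tX}$ is bounded for $t\ge0$. Let $N\in\mathcal V$ satisfy $\ell_j(N)=0$. Its eigenvalues are imaginary, and N2 forces them to vanish. Then $N^2$ is nilpotent, and N2 gives $N^2=0$.

For $j=0$ this applies to all of $\mathcal V$, so $UV+VU=0$. Hence $[U,V]=2UV$ has square zero, and N1 gives $UV=0$. This is (a).

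For $j\ge1$ choose $B\in\mathcal V$ with $\ell_j(B)=1$, and let $\ell_j(N)=0$. The operator $NC_N$ is nilpotent, so its trace is zero. The operator $Z_NC_N$ also has trace zero, because it is a sum of terms $Z_N[X,Y]=[Z_NX,Y]$ with $X,Y\in\mathcal G$. Subtracting gives $\operatorname{tr}C_N^2=0$. Thus $C_N=0$ on $E_j$, and $N$ commutes with $B$ there. For real $t$,
$$(h^{-1}N+htB)^2=2tNB+h^2t^2B^2\to2tNB\qquad(h\to0),$$
so $|e^{-2tNB}|\le1$. Since $NB$ is nilpotent, it vanishes. Since $B$ is invertible on $E_j$, we get $N=0$ there. This is (b), with $B_j=B|_{E_j}$.

Finally, the eigenvalues of $B_j$ have real part $1$. The boundedness of $e^{-tB_j^2}$ for $t\ge0$ gives (c). ∎

**Proof of Theorem 1.** Lemmas 3.2 and 3.3(ii) give the necessity of the norm conditions. For $p>3$, Lemma 3.4 excludes the eigenvalue $1+\mathrm i$, whose square is imaginary.

Conversely, assume the stated conditions. In case (ii), Lemma 3.5 shows that $\mathcal V$ is sectorial and hence commutative. In case (iii), $\mathcal V$ is strictly sectorial. So Lemma 3.1 gives (3.3) in all three cases. By N0,
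$$|I-\delta A|\le e^{-\lambda\delta}+O(\delta^2)<1$$
for small $\delta>0$. Lemma 1 applies with $h_n=Ax_n$, $\beta_n=0$ and every $\alpha>0$. Hence $x_n\to0$. ∎

**Proof of Theorem 2.** For $A=I$ every norm satisfies N0. Necessity follows from Theorem 1 and Lemma 3.5.

For sufficiency in (i), the norm of the given inner product satisfies N1. If $\mathcal V$ is sectorial, then $\mathcal D=\{0\}$, and N2 holds for the norm
$$|x_0+\dots+x_m|=\|x_0\|+\sum_{j=1}^m\sup_{t\ge0}\|e^{-tB_j^2}x_j\|\qquad(x_j\in E_j).$$
In the strictly sectorial case, no element of $\mathcal V$ has the eigenvalue $1+\mathrm i$. Theorem 1 now gives all three assertions. ∎

## 4. An application to RM processes in Hilbert space

Let $E=H$ be a real Hilbert space, and consider
$$X_{n+1}=X_n-a_nM_n(X_n)+V_nX_n+w_n.\tag{4.1}$$
The RM process with observation error $\xi_nx+\zeta_n$ at the point $x$ has this form, with $V_n=-a_n\xi_n$ and $w_n=-a_n\zeta_n$. On the maps $M_n:H\to H$ we impose the conditions of assumption A2 in [17].

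**A.** There are a map $M:H\to H$, a constant $K>0$ and numbers $\beta_n\ge0$ such that

(i) $\|M(x)\|\le K(1+\|x\|)$ for all $x$;

(ii) for each $\varepsilon>0$ there is $\lambda>0$ with $\langle x,M(x)\rangle\ge\lambda(1+\|x\|^2)$ whenever $\|x\|>\varepsilon$;

(iii) $\|M_n(x)-M(x)\|\le\beta_n(1+\|x\|)$ for all $x$ and $n$;

(iv) $\sum_{i=n}^{a(n,T)}a_i\beta_i\to0$ for each $T>0$.

Call $\mathcal V$ *RM $p$-stable* if $\|X_n\|\to0$ for every $\{M_n\}$ satisfying A, every $p$-admissible noise and every $X_1$. This is a pathwise property. It gives almost sure convergence for any random noise whose paths are almost surely $p$-admissible, whatever its moments or dependence.

**Theorem 3.** (i) *For $1<p\le2$, $\mathcal V$ is RM $p$-stable if and only if every element of $\mathcal D$ is skew-adjoint.*

(ii) *For $2<p\le3$, $\mathcal V$ is RM $p$-stable if and only if it is commutative and*
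$$\langle V^2x,x\rangle\ge0\qquad(V\in\mathcal V,\ x\in H).\tag{4.2}$$

(iii) *For $3<p\le\infty$, an RM $p$-stable space is commutative, satisfies (4.2), and satisfies (3.7) for some $c>0$. These conditions are sufficient if $\dim H<\infty$ or if every element of $\mathcal V$ is normal.*

The trace argument of Lemma 3.5 is not available in infinite dimension. In its place we use three known results on complex Hilbert spaces.

- Every derivation of a von Neumann algebra into itself is inner (Kadison [5], Sakai [12]).
- If bounded operators satisfy $[X,[X,Y]]=0$, then $[X,Y]$ has spectral radius zero (the Kleinecke–Shirokov theorem [6]).
- Two commuting bounded operators $Z_1,Z_2$ on a nonzero space admit unit vectors $x_n$ and complex numbers $\chi_1,\chi_2$ with $(Z_k-\chi_kI)x_n\to0$ for $k=1,2$ (Bunce [2]).

**Lemma 4.1.** *If every element of $\mathcal D$ is skew-adjoint and (4.2) holds, then $\mathcal V$ is commutative.*

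*Proof.* Complexify $H$, so that (4.2) becomes $\operatorname{Re}\langle V^2x,x\rangle\ge0$. The unital complex algebra generated by $\mathcal D$ is self-adjoint. Its weak closure $\mathcal M$ is therefore a von Neumann algebra.

Fix $V_1,V_2\in\mathcal V$ and put $C=[V_1,V_2]$. The derivation $X\mapsto[V_k,X]$ preserves $\mathcal D$ and is weakly continuous, so it preserves $\mathcal M$. On $\mathcal M$ it equals $X\mapsto[K_k,X]$ for some $K_k\in\mathcal M$. For $D\in\mathcal D$ the operator $[K_k,D]$ is skew-adjoint, which means that $[K_k+K_k^*,D]=0$. We may therefore replace $K_k$ by its skew-adjoint part.

The operators $Z_k=V_k-K_k$ commute with $\mathcal M$. Hence $[Z_1,Z_2]=C-[K_1,K_2]$ is a skew-adjoint element of $\mathcal M$. It commutes with $Z_1$, so its spectral radius is zero, and so it vanishes. Consequently each $Z_k$ commutes with $V_1$ and $V_2$.

Suppose $C\ne0$. The spectral subspace of $C$ for $\{|z|\ge\|C\|/2\}$ is nonzero and invariant under $Z_1$ and $Z_2$. Choose unit vectors $x_n$ in it and numbers $\chi_k$ with $(Z_k-\chi_kI)x_n\to0$. Choose real $(t_1,t_2)\ne(0,0)$ so that $\chi=t_1\chi_1+t_2\chi_2$ has real part zero, and put
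$$U=t_1V_1+t_2V_2,\qquad J=t_1K_1+t_2K_2+\chi I,\qquad Y=U-J.$$
Then $J$ is skew-adjoint, $Y$ commutes with $J,V_1,V_2$, and $Yx_n\to0$.

Let $y_n$ be any of the sequences $x_n$, $V_1x_n$, $V_2x_n$. Then $Yy_n\to0$, and
$$0\le\operatorname{Re}\langle U^2y_n,y_n\rangle=-\|Jy_n\|^2+o(1).$$
Thus $Uy_n\to0$ for all three sequences, so $[U,V_k]x_n\to0$ for $k=1,2$. Since $[U,V_1]=-t_2C$ and $[U,V_2]=t_1C$, we get $Cx_n\to0$. This contradicts $\|Cx_n\|\ge\|C\|/2$. ∎

**Proof of Theorem 3.** *Necessity.* If $\lambda>0$ and $J$ is bounded and skew-adjoint, then $M_n(x)=(\lambda I+J)x$ satisfies A. So $(\lambda I+J,\mathcal V)$ is $p$-stable.

We claim that $\|g\|\le1$ for all $g\in\mathcal S$. In dimension one this is Lemma 3.3(ii). Otherwise, suppose $\|x\|=1$ and $\|gx\|=e^\lambda$ with $\lambda>0$. There is a rotation $e^{-J}$ of a plane containing $x$ and $gx$ that takes $gx$ to $e^\lambda x$. Then $e^{-(\lambda I+J)}gx=x$. But this operator is a strict contraction in the norm of Lemma 3.3(ii), so the claim follows.

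By Lemma 3.2, $\|e^{tC}\|\le1$ for all real $t$ and $C\in\mathcal D$. If $p>2$, also $\|e^{-tV^2}\|\le1$ for $t\ge0$. Differentiating at $t=0$ shows that each $C$ is skew-adjoint and, for $p>2$, that (4.2) holds. Lemmas 4.1 and 3.4 give the remaining conditions.

*Sufficiency.* We first verify (3.3) for the Hilbert norm. Skew-adjointness gives N1, and (4.2) gives N2. Lemma 3.1 therefore covers (i) and (ii). It also covers (iii) in finite dimension, where Lemma 3.5 and (3.7) show that $\mathcal V$ is strictly sectorial.

In the normal case of (iii), the factor $G_j=e^{-V_j}(I+V_j)$ in (3.4) is normal, so its norm equals its spectral radius. Write $V_j=hB$ with $h=\|V_j\|\le1/2$ and $\|B\|\le1$. For $\mu\in\operatorname{spec}B$, (3.7) gives
$$\log|e^{-h\mu}(1+h\mu)|\le-\tfrac c2h^2|\mu|^q+h^3|\mu|^3.\tag{4.3}$$
If $p=\infty$, the right side is nonpositive for $h\le c/2$. If $p<\infty$, it is positive only when $|\mu|^3<(2h/c)^{p-3}$, so it is at most $(2/c)^{p-3}h^p$. In both cases (3.3) follows from (3.4).

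It remains to check (2.5). Let $0<\varepsilon<1$, and take $\lambda$ from A(ii). Choose $\delta>0$ with $2\delta K\le\varepsilon$, $2\delta K^2\le\lambda$ and $\delta\lambda\le3/4$. Put $\rho=(1-\delta\lambda)^{1/2}\in[\frac12,1)$. If $\|x\|>\varepsilon$, then
$$\|x-\delta M(x)\|^2\le\|x\|^2-(2\delta\lambda-2\delta^2K^2)(1+\|x\|^2)\le\rho^2\|x\|^2.$$
If $\|x\|\le\varepsilon$, then $\|x-\delta M(x)\|\le2\varepsilon\le4\rho\varepsilon$. Hence, for all $x$,
$$\|x-\delta M_n(x)\|\le\rho\max\{4\varepsilon,\|x\|\}+\delta\beta_n(1+\|x\|).$$
Lemma 1 with $h_n=M_n(X_n)$ yields $\limsup\|X_n\|\le4\varepsilon$. As $\varepsilon$ is arbitrary, $X_n\to0$. ∎

**Remark.** In infinite dimension every finite exponent above $3$ is a threshold for some space. Regard complex $\ell^2$ as a real Hilbert space and fix $r>3$. Let $B=\operatorname{diag}(\mu_k)$ with $|\mu_k|=1/k$ and $\operatorname{Re}(\mu_k^2)=k^{-r}$. For $\mathcal V=\mathbb RB$, (3.7) holds exactly when $q\ge r$. By Theorem 3, this space is RM $p$-stable if and only if $p\le3+3/(r-3)$.

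Two infinite-dimensional cases are not settled here: a fixed pair $(A,\mathcal V)$ with $p>2$, and RM stability for non-normal operators with $p>3$. In each we have proved necessary conditions but no characterization.
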